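# Short Proofs and a Correction for the Error Bounds of Conservative Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two error bounds of Jakeman, Kouri and Huerta for orthonormal surrogate models that conservatively estimate risk. The first concerns a modified deviation minimization problem for a positively homogeneous error measure. We prove it at full strength by a two-line argument, which shows that the error in the estimated risk is exactly zero. The second concerns least squares with stochastic dominance constraints on a compact set of thresholds. We show that this bound is false as stated, for both stochastic orders. We then prove its conclusions, with the same constants, when the residual is bounded above wherever the output exceeds the smallest threshold. For second-order dominance no pointwise bound is needed. If the output exceeds the largest threshold with probability $q>0$, the constraints multiply the mean-squared error by at most $1/q$, and the factor tends to one for a complete basis. All results concern exact expectations rather than finite samples.

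**Keywords:** Risk measures, risk quadrangle, stochastic dominance, surrogate models, error bounds

## 1 Introduction

Safety assessments often replace an expensive model $Y=f(X)$ with a cheap approximation. If $Y$ is the displacement of a loaded structure, an approximation that understates the upper tail of $Y$ can certify an unsafe design. One therefore biases the surrogate toward caution, and then needs to know how much accuracy the bias costs.

Several ways of introducing such a bias have been studied. Safety margins can be selected by cross validation [2]. The risk quadrangle [3] leads to regression procedures that bound one chosen risk measure from above [4]. Stochastic dominance constraints [5] control many thresholds at once. See [6] for a review directed at rare events.

The work closest to ours is that of Jakeman, Kouri and Huerta [1], whose theory consists of two bounds in terms of the truncation error of an orthonormal expansion. Their Proposition 3.1 treats the risk quadrangle, and their Proposition 4.1 treats stochastic dominance. We know of no proofs of these statements other than those given in [1]. All our references to [1] are to the preprint SAND2022-1272J.

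This paper makes three contributions.

- **A simpler proof of [1, Prop. 3.1], with a stronger conclusion.** The original proof compares the minimizer with the truncated Fourier series and estimates the difference. We compare it with zero, and nothing remains to be estimated. Orthonormality, Fourier coefficients and the growth condition on the error measure all drop out.

- **A counterexample to [1, Prop. 4.1], and a correction.** That proposition cannot be proved at its stated strength, because it is false. Our corrected version changes the set on which the residual is controlled and retains both conclusions.

- **A mean-square bound for second-order dominance.** If the output exceeds the largest threshold with positive probability, one application of the Cauchy–Schwarz inequality replaces the uniform approximation hypothesis.

Section 2 fixes notation. Sections 3 and 4 state the results for the risk quadrangle and for stochastic dominance. Section 5 presents the counterexamples, and Section 6 concludes. The propositions are proved in the appendices, without appeal to any result of [1].

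## 2 Risk Measures and Surrogate Models

Let $X$ be a random vector in $\mathbb R^D$ and let $Y=f(X)$ have finite variance. We write $\|W\|=\mathbb E[W^2]^{1/2}$ and $y_+=\max\{0,y\}$.

### 2.1 The Risk Quadrangle

An error measure is a convex functional $\mathcal E:L^2\to[0,\infty)$ with $\mathcal E(0)=0$. The further axioms of [3] will not be needed. The associated deviation and risk measures are

$$
\mathcal D(W)=\inf_{t\in\mathbb R}\mathcal E(W-t),\qquad \mathcal R(W)=\mathbb E[W]+\mathcal D(W). \tag{1}
$$

We call $\mathcal E$ positively homogeneous if $\mathcal E(sW)=s\mathcal E(W)$ for $s\ge0$. The mean-plus-standard-deviation and the average value-at-risk both arise from error measures of this kind.

### 2.2 Stochastic Dominance

Fix a nonempty compact set of thresholds $S\subset\mathbb R$, and put $a=\min S$ and $b=\max S$. The first-order (FSD) and second-order (SSD) constraints on a surrogate $Z$ are, respectively,

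$$
\mathbb P(Z>t)\ge\mathbb P(Y>t)\qquad\forall\,t\in S, \tag{2}
$$

$$
\mathbb E[(Z-t)_+]\ge\mathbb E[(Y-t)_+]\qquad\forall\,t\in S. \tag{3}
$$

### 2.3 Orthonormal Surrogate Models

Let $1,\psi_1(X),\psi_2(X),\dots$ be orthonormal. We call this system complete if its span is dense in the square-integrable functions of $X$. Define

$$
g_K(X,\theta)=\sum_{k=1}^K\theta_k\psi_k(X),\qquad 
V_K=\{\theta_0+g_K(X,\theta):\theta_0\in\mathbb R,\ \theta\in\mathbb R^K\},
$$

and let $\Pi_K$ be the orthogonal projection onto $V_K$. The least-squares surrogate, its residual and the truncation error are

$$
P_K=\Pi_KY=\bar\theta_0+g_K(X,\bar\theta),\qquad r_K=Y-P_K,\qquad \tau_K=\|r_K\|^2 .
$$

For $Z=\theta_0+g_K(X,\theta)$, orthogonality gives

$$
\|Y-Z\|^2=\tau_K+\|Z-P_K\|^2,\qquad 
\|Z-P_K\|=\|(\theta_0,\theta)-(\bar\theta_0,\bar\theta)\|_2, \tag{4}
$$

where $\|\cdot\|_2$ is the Euclidean norm.

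## 3 Exact Risk Estimates Using the Risk Quadrangle

The estimator of [1, Prop. 3.1] takes a solution $\theta^\star$ of

$$
\min_{\theta\in\mathbb R^K}\ J(\theta):=\mathcal D(Y-g_K(X,\theta))+\mathcal D(g_K(X,\theta)) \tag{5}
$$

and sets $\theta_0^\star=\mathcal R(Y-g_K(X,\theta^\star))$. That proposition assumes that $\mathcal E$ is positively homogeneous and that

$$
\mathcal E(W)\le C\,\mathbb E[W^2]^\alpha \tag{6}
$$

for some $C,\alpha>0$. It concludes that

$$
0\le\theta_0^\star+\mathcal R(g_K(X,\theta^\star))-\mathcal R(Y)\le2C\tau_K^\alpha. \tag{7}
$$

The following result contains it.

**Proposition 3.1.** *Let $\mathcal E$ be positively homogeneous. Then $\theta=0$ solves (5), and every solution $\theta^\star$ satisfies*

$$
\theta_0^\star+\mathcal R(g_K(X,\theta^\star))=\mathcal R(Y).
$$

*In particular, (7) holds for every $K$, whether or not (6) is satisfied.*

The proof, in Appendix A, applies to any family of square-integrable models that contains zero. Its mechanism is familiar from risk sharing: splitting a position between two copies of one subadditive functional cannot lower the total. Barrieu and El Karoui [7] develop the general theory of such inf-convolutions. Comparison with the zero model also occurs in [1, Appendix A], for a different objective. Our observation is that this comparison solves (5) outright.

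**Remark 3.2 (Degeneracy).** An exact risk value does not imply a good approximation of $f$. Let $\mathcal D$ be a positive multiple of the standard deviation. A solution of (5) then gives equality in the triangle inequality in $L^2$, so $g_K(X,\theta^\star)=s(Y-\mathbb E[Y])$ for some $s\in[0,1]$. If $\tau_K>0$, then $Y\notin V_K$, which forces $s=0$. The surrogate is then the constant $\mathcal R(Y)$. Proposition 3.1 makes no claim about the two-step estimator of [1, Sect. 3.1], which minimizes only the first term of (5).

## 4 Error Bounds Using Stochastic Dominance

We now consider the problem

$$
\min_{Z\in V_K}\ \|Y-Z\|^2\qquad\text{subject to (2), or subject to (3)}. \tag{8}
$$

Proposition 4.1 of [1] assumes that $f$ is continuous and that, with $r_K$ viewed as a function of $x$,

$$
\sup_{x\in f^{-1}(S)}|r_K(x)|\le\delta_K,\qquad \delta_K\downarrow0. \tag{9}
$$

It asserts that a solution $Z^\star=\theta_0^\star+g_K(X,\theta^\star)$ of (8) satisfies the following bounds with $\delta=\delta_K$:

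$$
\|Y-Z^\star\|^2\le\tau_K+\delta^2,\qquad 
\|(\theta_0^\star,\theta^\star)-(\bar\theta_0,\bar\theta)\|_2\le\delta. \tag{10}
$$

By (4), these two inequalities are equivalent.

The proof in [1] infers (2) and (3) from the inequality $Z\ge Y$ on $\{Y\in S\}$. However, the constraints also involve outcomes that lie above the thresholds and outside $S$. If $\mathbb P(Y>a,\ Y\notin S)>0$, the variable that equals $Y$ on $\{Y\in S\}$ and $a$ elsewhere violates both constraints at $t=a$. Section 5 shows that the statement itself fails, not only this step.

### 4.1 A Corrected Bound

**Proposition 4.1.** *Fix $K$ and $\delta\ge0$. Every solution of (8) satisfies (10) in each of the following cases.*

*(i) The constraint is (2) or (3), and $r_K\le\delta$ almost surely on $\{Y>a\}$.*

*(ii) The constraint is (3), and*

$$
\mathbb E[r_K\mathbf 1_{\{Y>t\}}]\le\delta\,\mathbb P(Y>t)\qquad\forall\,t\in S. \tag{11}
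$$

As in [1], we shift $P_K$ by a constant and apply (4). Case (i) is their argument carried out on the correct event. Case (ii) shows that for SSD the shift need only exceed tail averages of the residual. Neither case requires continuity of $f$ or a lower bound on $r_K$.

If $\mathbb P(Y>a,\ Y\notin S)=0$, then (9) implies the hypothesis of (i) with $\delta=\delta_K$. This happens, for example, when $S=[a,b]$ and $Y\le b$ almost surely. We therefore recover the original statement whenever the inference used in its proof is valid for arbitrary $Z$.

### 4.2 Second-Order Dominance Without Uniform Approximation

The left side of (11) is an inner product in $L^2$, so it can be controlled by the truncation error alone.

**Proposition 4.2.** *Suppose that $q:=\mathbb P(Y>b)>0$, and define*

$$
\eta_K=\sup_{t\in S}\frac{\|(I-\Pi_K)\mathbf 1_{\{Y>t\}}\|}{\mathbb P(Y>t)} .
$$

*Then (8) with the constraint (3) has a solution, and every solution satisfies*

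$$
\|Z^\star-P_K\|\le\eta_K\sqrt{\tau_K},\qquad 
\|Y-Z^\star\|^2\le(1+\eta_K^2)\,\tau_K\le\frac{\tau_K}{q}.
$$

*If the orthonormal system is complete, then $\eta_K\to0$ as $K\to\infty$.*

For a complete system, the adjustment needed to enforce SSD is thus of smaller order than the root-mean-squared truncation error. The factor $\eta_K$ comes from subtracting the projection of the test function, a device borrowed from the Aubin–Nitsche argument for finite elements [8].

## 5 Counterexamples

### 5.1 Failure at Every Truncation Order

Let $X$ be uniform on $[-1,1]$, and take $f(x)=x$ and $S=[\frac12,\frac34]$. Put $\varepsilon_k=4^{-k}$ for $k\ge0$. For $k\ge1$, let $\psi_k$ be the $L^2$ normalization of

$$
x\,\mathbf 1_{\{1-\varepsilon_{k-1}<|x|\le1-\varepsilon_k\}} .
$$

These functions are odd and have disjoint supports, so together with $1$ they are orthonormal. We have

$$
P_K=X\mathbf 1_{\{|X|\le1-\varepsilon_K\}},\qquad \tau_K\le\varepsilon_K .
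$$

For $K\ge1$, the residual vanishes on $f^{-1}(S)$. Hence (9) holds with $\delta_K=\varepsilon_K^2/8$.

**Proposition 5.1.** *In this example, (8) has a solution for each $K\ge1$ and each of the two constraints. However, every $Z\in L^2$ that satisfies (2) or (3) obeys*

$$
\|Z-P_K\|\ge\varepsilon_K/8=4^K\delta_K .
$$

*Both inequalities in (10), with $\delta=\delta_K$, therefore fail for every $K\ge1$. They cannot be restored by multiplying $\delta_K$ by a fixed constant.*

Requiring a complete system does not help. Insert an orthonormal basis of the orthogonal complement of $1,\psi_1,\psi_2,\dots$ in the even positions of the sequence $(\psi_k)$. The new functions are orthogonal to $Y$, so the $K$-th projection becomes $P_{\lceil K/2\rceil}$. Condition (9) still holds. The lower bound applies to all feasible $Z\in L^2$, so no feasible point satisfies (10).

### 5.2 Failure for Hermite Expansions

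The statement also fails for polynomial chaos. Let $X$ be standard normal and use the normalized Hermite polynomials. In both cases below, $r_1=X^2-1$ vanishes on $f^{-1}(S)$ and $r_K=0$ for $K\ge2$. Thus (9) holds with $\delta_1$ arbitrarily small.

- **FSD.** Take $f(x)=(x+1)^2$ and $S=\{0\}$, so that $P_1=2+2X$. The constraint $\mathbb P(Z>0)=1$ forces $Z\in V_1$ to be a positive constant. The solution is $Z^\star=2$, and $\|Z^\star-P_1\|=2$.

- **SSD.** Take $f(x)=x^2$ and $S=\{1\}$, so that $P_1=1$. Every feasible $Z$ satisfies $\|Z-P_1\|\ge\mathbb E[(Z-1)_+]\ge\mathbb E[(X^2-1)_+]>0$.

## 6 Conclusions

The risk quadrangle bound of [1] follows from subadditivity and a comparison with the zero model, and the error that it bounds is zero. The stochastic dominance bound is false as stated. It becomes true when the residual is bounded above on the whole event $\{Y>\min S\}$. For second-order dominance, tail averages of the residual suffice, which yields the mean-square rate whenever $\mathbb P(Y>\max S)>0$. We have not proved a mean-square rate for first-order dominance, and we have not analyzed the sampled or smoothed problems used in computation.

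## Appendix A Proof of Proposition 3.1

A convex, positively homogeneous functional is subadditive, so

$$
\mathcal E(W+W'-t-t')\le\mathcal E(W-t)+\mathcal E(W'-t').
$$

Taking infima over $t$ and $t'$ shows that $\mathcal D$ is subadditive. Also $\mathcal D(0)=0$. Hence, for every $\theta$,

$$
J(\theta)\ge\mathcal D(Y)=J(0).
$$

Thus $0$ solves (5) and every solution has $J(\theta^\star)=\mathcal D(Y)$. By (1),

$$
\theta_0^\star+\mathcal R(g_K(X,\theta^\star))=\mathbb E[Y]+J(\theta^\star)=\mathcal R(Y).\qquad\square
$$

## Appendix B Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** By (4), a solution of (8) is a feasible point nearest to $P_K$. It therefore suffices to show that

$$
Z:=P_K+\delta=Y+\delta-r_K
$$

is feasible. In case (i), $Z\ge Y$ almost surely on $\{Y>t\}$ for every $t\in S$, which gives both (2) and (3). In case (ii), take expectations in

$$
(Z-t)_+\ge(Z-t)\mathbf 1_{\{Y>t\}}=(Y-t)_++(\delta-r_K)\mathbf 1_{\{Y>t\}}
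$$

and use (11) to obtain (3). $\square$

**Proof of Proposition 4.2.** Write $h_t=\mathbf 1_{\{Y>t\}}$ and $s_t=\mathbb P(Y>t)$, so that $s_t\ge q$ on $S$. Since $V_K$ contains the constants, $\|(I-\Pi_K)h_t\|^2\le s_t(1-s_t)$. Hence $\eta_K^2\le(1-q)/q$.

Because $r_K$ is orthogonal to $V_K$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[r_Kh_t]=\mathbb E[r_K(I-\Pi_K)h_t]\le\eta_K\sqrt{\tau_K}\,s_t\qquad\forall\,t\in S.
$$

This is (11) with $\delta=\eta_K\sqrt{\tau_K}$, and Proposition 4.1(ii) yields the bounds.

The feasible set contains $P_K+\delta$. It is closed because $Z\mapsto\mathbb E[(Z-t)_+]$ is continuous on $L^2$. As $V_K$ is finite dimensional, a nearest feasible point exists.

Finally, $\|h_t-h_{t'}\|^2=|s_t-s_{t'}|$, so the family $\{h_t:t\in S\}$ is totally bounded in $L^2$. For a complete system, the contractions $I-\Pi_K$ tend to zero at each $h_t$, and hence uniformly on this family. Since $s_t\ge q$, we obtain $\eta_K\to0$. $\square$

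## Appendix C Proof of Proposition 5.1

For SSD, let $u(y)=(y-\frac12)_+$. For FSD, let

$$
u(y)=\int_S\mathbf 1_{\{y>t\}}\,dt=\min\{(y-\tfrac12)_+,\tfrac14\}.
$$

In either case $u$ is $1$-Lipschitz, and the corresponding constraint implies $\mathbb E[u(Z)]\ge\mathbb E[u(Y)]$. Moreover, $u(y)=0$ for $y\le0$ and $u(y)\ge\frac14$ for $y\ge\frac34$. Therefore

$$
\|Z-P_K\|\ge\mathbb E[u(Z)-u(P_K)]\ge\mathbb E[u(Y)-u(P_K)]
=\mathbb E\big[u(X)\mathbf 1_{\{X>1-\varepsilon_K\}}\big]\ge\frac14\cdot\frac{\varepsilon_K}{2}.
$$

It remains to show that solutions exist. For SSD this follows from Proposition 4.2, since $q=\frac18$.

For FSD, the point $P_K+\varepsilon_K$ is feasible, because for $t\in S$,

$$
\mathbb P(P_K+\varepsilon_K>t)\ge\mathbb P(t-\varepsilon_K<X\le1-\varepsilon_K)=\frac{1-t}{2}=\mathbb P(Y>t).
$$

We may thus choose a minimizing sequence $Z_n$ that converges to some $Z=\theta_0+g_K(X,\theta)$ with $\|Z-P_K\|\le\varepsilon_K\le\frac14$. Since $\bar\theta_0=0$, (4) gives $|\theta_0|\le\frac14$.

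On each of finitely many intervals of values of $X$, the variable $Z$ has the form $\theta_0+cX$. Its only possible atom is therefore $\theta_0$, which is not in $S$. It follows that $\mathbb P(Z_n>t)\to\mathbb P(Z>t)$ for all $t\in S$. Hence $Z$ is feasible and solves (8). $\square$
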